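\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\MInf}{\overline{\mathrm{Inf}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Tight Approximation of Seed Sets and Seed Sequences\\
for Graph-based Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-based influence maximization, a sparse graph defines a dense
matrix of utility values, and each element combines the utilities of
the seeds through an aggregation function $F$. Cohen (2016) gave a
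near-linear greedy framework for aggregations of the $\ell$ largest
values. Greedy guarantees a ratio of $1-1/e$ on every prefix of its
sequence, which is best possible when $F$ is the maximum. We ask what
is best possible for other aggregations.

For a single budget, we determine the approximation threshold
$\rho(F)$ of every normalized, monotone, submodular and subhomogeneous
$F$. Ratio $\rho(F)+\eps$ is NP-hard, and a randomized algorithm
attains $\rho(F)-\eps$. For fixed $\eps$, its running time is
near-linear in the size of the graph when $\ell$ is fixed, and for all
$\ell$ when $F$ is an ordered weighted sum. It handles utility based
on distances, reachability, survival thresholds, and approximate
reverse or forward ranks. For sequences, and the sum of the top $\ell$
values, we prove a sharp transition. When $\ell\le3$, one sequence
computed in near-linear time is within $\eps$ of the threshold on all
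prefixes longer than a constant that depends on $\eps$. For every
$\ell\ge4$ and small enough $\eps$, finding such a sequence is NP-hard.
\end{abstract}

\section{Introduction}

Many selection problems ask for a set $S$ of $k$ \emph{items} that
maximizes a monotone submodular \emph{influence} function $\Inf(S)$.
We denote the optimum by $\OPT_k$. The standard tool is Greedy, which
repeatedly adds an item of largest marginal influence. Its first $k$
items have influence at least $(1-1/e)\OPT_k$ \cite{NWF}, and a better
constant is NP-hard already for coverage \cite{Feige}. For coverage,
then, Greedy has two distinct virtues. It attains the best ratio for
any one budget, and it does so for all budgets with one
\emph{sequence}.

We study influence that is built from \emph{utility} values
$u_{ij}\ge0$ of items $i$ to \emph{elements} $j$ and from an
\emph{aggregation function} $F$ on multisets:
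\begin{equation}\label{inf:eq}
\Inf(S)=\sum_j F(\{u_{ij}\mid i\in S\}).
\end{equation}
With \emph{graph-based} influence the utility matrix is implicit. Its
entries are determined by reachability \cite{KKT}, distances
\cite{timed}, reverse ranks \cite{BC}, or survival thresholds
\cite{Cohen16}. A sparse graph can define quadratically many nonzero
entries, so a scalable algorithm cannot list them.

The SKIM algorithm \cite{SKIM,timed} computes an approximate greedy
sequence in near-linear time when $F$ is the maximum. Cohen
\cite{Cohen16} extended the design to \emph{top-$\ell$} aggregations,
where an element also benefits from its second through $\ell$th best
seeds. Near-linear time for an arbitrary budget was recently obtained
for the Independent Cascade model as well \cite{Seddighin,Zhang}. All
of these algorithms aim at the ratio $1-1/e$.

Better ratios are known for explicit $0/1$ utilities, where an element
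covered $r$ times contributes $\varphi(r)$ for a concave $\varphi$.
Following work on multi-coverage \cite{BFGG} and approval voting
\cite{DMMS}, Barman, Fawzi, and Ferm\'e \cite{BFF} attained the
\emph{Poisson concavity ratio} of $\varphi$ by linear programming, and
proved it optimal when $\varphi(r)=o(r)$. Husi\'c et al.\ \cite{HKLV}
interpreted these ratios as correlation gaps \cite{ADSY}, and Fahrbach
et al.\ \cite{FLZ} sped up the solution of the relaxation. These
algorithms read the whole matrix and solve for one budget. For
sequences, Bienkowski et al.\ \cite{Incr} showed that every monotone
submodular function has an ordering with ratio about $0.728$, but
their algorithm is not polynomial.

This leaves two questions about the functions \eqref{inf:eq}. What is
the best ratio for a given $F$, and does near-linear computation on
the graph suffice to attain it? Can one sequence attain it for all
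budgets?

\subsection*{Contribution and outline}

In Section~\ref{inf:sec} we define our class of aggregations
(normalized, monotone, submodular, and subhomogeneous) and associate a
constant $\rho(F)$ with each. Our first result is that $\rho(F)$ is
the approximation threshold for one budget. Ratio $\rho(F)+\eps$ is
NP-hard (Theorem~\ref{hard:thm}), and ratio $\rho(F)-\eps$ is attained
with high probability (Theorem~\ref{one:thm}). For fixed $\eps$ the
computation is always polynomial. It is near-linear in the size of the
graph when $\ell$ is fixed, and for all $\ell$ when $F$ is an ordered
weighted sum. The class includes aggregations that do not split into
$0/1$ layers, such as the Euclidean norm of the top $\ell$ values. The
hardness result also removes the growth condition of \cite{BFF}.

Our second result answers the sequence question for the sum of the top
$\ell$ values, whose threshold is
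$\rho_\ell=1-\ell^\ell e^{-\ell}/\ell!$. \emph{The threshold can be
approached efficiently on all long prefixes of one sequence when
$\ell\le3$, and doing so is NP-hard when $\ell\ge4$.} For $\ell\le3$
we compute, in near-linear time, a sequence with ratio
$\rho_\ell-\eps$ on every prefix of length at least
$k_0=O(\eps^{-4})$ (Theorem~\ref{seq:thm}). For each $\ell\ge4$, two
budgets already force a constant loss (Theorem~\ref{seqhard:thm}).
See Table~\ref{ex:tab}. We do not determine the best sequence ratio
for $\ell\ge4$ or for other aggregations.

\begin{table}
\centering
\caption{Sum of the top $\ell$ utility values}\label{ex:tab}
\begin{tabular}{l|ccccc}
$\ell$ & 1 & 2 & 3 & 4 & 5\\ \hline
threshold $\rho_\ell$ & .632 & .729 & .776 & .805 & .825\\
one sequence & yes & yes & yes & NP-hard & NP-hard
\end{tabular}
\end{table}

Our algorithms access the matrix through two \emph{cover} oracles,
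defined in Section~\ref{oracles:sec} and called polylogarithmically
many times. Section~\ref{graph:sec} implements them for the utilities
of \cite{Cohen16} and for approximate forward ranks, which that
framework does not handle. Sections~\ref{one:sec} and~\ref{seq:sec}
present the algorithms and Section~\ref{hard:sec} the hardness
results. We make no attempt to optimize powers of logarithms or of
$1/\eps$.

\section{Influence functions}\label{inf:sec}

For a multiset $A$ of positive numbers, let $N_A(a)$ be the number of
entries that are at least $a$. Zero utilities are ignored. We write
$A\succeq A'$ when $N_A\ge N_{A'}$ everywhere. An \emph{aggregation
function} satisfies:
\begin{enumerate}
\item[(F1)] $F(\emptyset)=0$ and $F(\{a\})=a$.
\item[(F2)] If $A\succeq A'$ then $F(A)\ge F(A')$.
\item[(F3)] $F(A\uplus\{a\})-F(A)$ does not increase when entries are
added to $A$.
\item[(F4)] $F(cA)\ge cF(A)$ for $0<c\le1$, where $cA$ scales every
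entry by $c$.
\end{enumerate}
It is \emph{top-$\ell$} if it depends only on the $\ell$ largest
entries. With $n$ items we can always take $\ell\le n$. Conditions
(F1) and (F2) are from \cite{Cohen16}. They do not imply
submodularity (consider the largest entry plus twice the second
largest), so we require (F3) explicitly. We use (F4) only to round
utilities. Note that $F$ is subadditive and lies between the maximum
and the sum.

An \emph{ordered weighted sum} gives weight $w_r$ to the $r$th largest
entry, where $1=w_1\ge w_2\ge\cdots\ge0$. Equivalently,
\begin{equation}\label{layer:eq}
F(A)=\int_0^\infty\varphi(N_A(a))\,da ,
\end{equation}
where $\varphi(r)=w_1+\cdots+w_r$ is interpolated linearly.

For a random multiset $A$ with finite support, let $A^\perp$ be the
multiset in which the multiplicities of distinct values are
independent Poisson variables, with the same means as in $A$. Define
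\begin{equation}\label{rho:eq}
\rho(F)=\inf_{A:\ \E F(A)>0}\ \frac{\E F(A^\perp)}{\E F(A)} .
\end{equation}
For an ordered weighted sum this is the Poisson concavity ratio
$\inf_{y>0}\E\varphi(\Poi(y))/\varphi(y)$. To see one direction, apply
Jensen's inequality to each layer of \eqref{layer:eq}. For the other,
let $A$ consist of $\lfloor y\rfloor$ or $\lceil y\rceil$ ones, with
mean $y$.

Throughout, $1/\eps\ge10$ is an integer.

\begin{lemma}\label{basic:lemma}
(a) Suppose a random multiset consists of $Z$ copies of one value and
an independent remainder. Then $\E F$ does not increase when the law
of $Z$ changes from Bernoulli$(x)$ to $\Poi(x)$, or from $\Poi(mx)$ to
$m\cdot\Poi(x)$ for an integer $m\ge1$.

(b) If $N_{A'}\ge(1-\eps)N_A$ then $F(A')\ge(1-\eps)F(A)$.
\end{lemma}
\begin{pf}
(a) By (F3), $F$ is concave in $Z$. At every integer it therefore lies
on or below the line through its values at $0$ and $1$, which gives
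the first claim. The second is Jensen's inequality, since $\Poi(mx)$
is the average of $m$ independent copies of $m\cdot\Poi(x)$.

(b) Sort $A$ in decreasing order and let $C_r$ be the entries in
positions congruent to $r$ modulo $1/\eps$. By (F3),
$\sum_r(F(A)-F(A\setminus C_r))\le F(A)$. Since
$A\setminus C_0\succeq A\setminus C_r$, the term $r=0$ is the
smallest, and so it is at most $\eps F(A)$. Finally,
$N_{A\setminus C_0}=\lceil(1-\eps)N_A\rceil\le N_{A'}$.
\end{pf}

\subsection{Utility levels}

Let $M$ be the input size, which bounds the numbers of items and of
elements. The notation $\tO$ hides factors polynomial in $\log M$ and
$1/\eps$. We count arithmetic operations, and assume that $F$ is
evaluated at unit cost from a list of values and multiplicities.

We may assume that the largest utility $u_{\max}$ is $1$, since
$A\mapsto F(u_{\max}A)/u_{\max}$ satisfies (F1)--(F4) and has the same
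$\rho$. Then $\OPT_k\ge1$. Define levels $a_t=(1-\eps)^{t-1}$ for
$t\le L=\tO(1)$, where $a_L\le\eps/M^2$, and set $a_{L+1}=0$. Round
every utility down to a level. The entries rounded to zero cost at
most $\eps$ in total, by subadditivity. The others cost a factor
$1-\eps$, by (F2) and (F4). Our algorithms work with the rounded
instance.

Let $B$ be the $0/1$ matrix with rows $(j,t)$ and columns $i$ that
indicates $u_{ij}\ge a_t$. We write $(Bx)_j\in\mathbb{R}^L$ for the
rows of element $j$. A multiset of levels is identified with its
\emph{profile} $(N_A(a_t))_{t\le L}$, so that
$\Inf(S)=\sum_jF((B\one_S)_j)$.

\subsection{Concave relaxation}

For a nondecreasing $y\in\mathbb{R}_+^L$, let
$P(y)=\E F(Z(y_1),\ldots,Z(y_L))$, where $Z(\cdot)$ is a unit-rate
Poisson process. By (F2), $P$ is monotone. A \emph{tangent} of a
function $\Phi$ at $y$ is a pair $b\ge0$, $p\in[0,M]^L$ such that
$\Phi(y')\le b+p\cdot y'$ for all $y'\ge0$, with equality at $y$. Put
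$\Gamma=1$ for ordered weighted sums and
$\Gamma=(\ell/\eps)^{O(\min\{\ell,1/\eps\})}$ for other top-$\ell$
aggregations.

\begin{lemma}\label{relax:lemma}
There is a monotone concave $\Phi:\mathbb{R}_+^L\to\mathbb{R}_+$,
with tangents computable in time $\tO(\Gamma)$, such that
$\Phi(N)\ge(1-2\eps)F(N)$ for every profile $N$ of at most $n$
entries, and $P(y)\ge\rho(F)\Phi(y)$ for every nondecreasing $y$.
\end{lemma}
\begin{pf}
Let the \emph{menu} consist of the multisets of at most $\ell$ levels
whose entries are all at least $\eps/\ell$ times the largest, and
whose profile takes values in
$\{0\}\cup\{\lceil(1+\eps)^r\rceil\mid r\ge0\}$. Once the largest
entry is fixed, such a profile is a monotone map between two chains of
length $O(\eps^{-1}\log(\ell/\eps))$. Counting these maps, or counting
the choices of $\ell$ entries, bounds the size of the menu by
$L(\ell/\eps)^{O(\min\{\ell,1/\eps\})}$.

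Let $\Phi(y)$ be the maximum of $\E F(N)$ over random profiles $N$
from the menu with $\E N\le y$. The dual linear program minimizes
$b+p\cdot y$ subject to $p\ge0$ and $b+p\cdot N\ge F(N)$ on the menu.
The empty multiset forces $b\ge0$. Capping the entries of $p$ at $M$
preserves feasibility, since $F\le M$ on the menu. So a dual optimum
gives a tangent.

Given any multiset, keep its top $\ell$ entries, drop those below
$\eps/\ell$ times the largest, and round the profile down to the
permitted values. The result is on the menu. By subadditivity and
Lemma~\ref{basic:lemma}(b), it retains a $1-2\eps$ fraction of the
value. This proves the first inequality. For the second, the optimal
random $N$ satisfies
$P(y)\ge P(\E N)=\E F(N^\perp)\ge\rho(F)\Phi(y)$.

For an ordered weighted sum we use instead
\begin{equation}\label{owa:eq}
\Phi(y)=\sum_t(a_t-a_{t+1})\varphi(y_t),
\end{equation}
which equals $F$ on profiles and has explicit tangents. With $U$
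uniform in $[0,1)$, the random profile $(\lfloor y_t+U\rfloor)_t$ has
mean $y$ and expected value $\Phi(y)$. So again
$P(y)\ge\rho(F)\Phi(y)$.
\end{pf}

Write $|x|=\sum_ix_i$ and, for real $k\le n$,
\begin{gather*}
Q_k=\{x\in[0,1]^n\mid |x|\le k\},\\
V(x)=\sum_j\Phi((Bx)_j),\qquad V_k^*=\max_{x\in Q_k}V(x).
\end{gather*}
By concavity, $V_k^*/k$ is nonincreasing. For integer $k$,
$V_k^*\ge(1-2\eps)\OPT_k$. Let $\MInf(x)$ be the expected influence
when each item $i$ is included independently with probability $x_i$.
Lemmas~\ref{basic:lemma}(a) and~\ref{relax:lemma} give
\begin{equation}\label{round:eq}
\MInf(x)\ge\sum_jP((Bx)_j)\ge\rho(F)V(x).
\end{equation}

\section{Oracle access to utility values}\label{oracles:sec}

We assume that $u_{\max}$ is known and that two oracles are available.
\begin{itemize}
\item \emph{Forward cover}: given items $S$ and a value $a$, return
the elements $j$ with $\max_{i\in S}u_{ij}\ge a$.
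\item \emph{Reverse cover}: given elements $J$ and a value $a$, return
the items $i$ with $\max_{j\in J}u_{ij}\ge a$.
\end{itemize}
They allow us to multiply approximately by $B$ and by its transpose.
The next lemma is a form of Cohen's size estimation \cite{Cohen97}.

\begin{lemma}\label{product:lemma}
Let $0<\eta<1$ and let the nonzero entries of $v\ge0$ be within a
factor $R\ge2$ of each other. Using $\tO(\eta^{-2}\log R)$ oracle
calls, and $O(M)$ computation per call, we obtain $\hat w$ with
$e^{-\eta}Bv\le\hat w\le Bv$ with high probability. The same holds for
$B^\top$.
\end{lemma}
\begin{pf}
Fix a level and a rate $\sigma$. Include each $i$ in $S$ independently
with probability $1-e^{-\sigma v_i}$. A row whose entry in $Bv$ is $w$
is covered with probability $1-e^{-\sigma w}$. With $\tO(\eta^{-2})$
trials, all these probabilities are estimated to within $\eta/100$. We
do this for each power of two $\sigma$ between $1/(2|v|)$ and the
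inverse of the smallest nonzero $v_i$.

A row with $w=0$ is never covered. Any other row has a rate with
$\sigma w\in[1/2,1]$, and hence a rate whose observed frequency $f$ is
in $[0.3,0.7]$. For any rate of the latter kind, $-\ln(1-f)/\sigma$ is
within a factor $e^{\eta/2}$ of $w$. We scale it by $e^{-\eta/2}$. For
$B^\top$, use reverse covers and sum over the levels.
\end{pf}

\begin{corollary}\label{eval:cor}
With $\tO(1)$ oracle calls we can estimate $\Inf(S)$ to within a
factor $1-\eps$, with high probability.
\end{corollary}
\begin{pf}
Estimate $B\one_S$ with $\eta=\eps$, round up, take running maxima
over $t$, and apply Lemma~\ref{basic:lemma}(b).
\end{pf}

\section{Graph-based utility}\label{graph:sec}

As in \cite{Cohen16}, the input is a list of directed graphs on a
common node set, for example simulations of a randomized model. Their
total size is $M$. Items are nodes and elements are pairs of a node
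and a graph. We allow either to be restricted to a given subset.
Utilities are finite, and are zero when there is no path. We implement
each oracle in time $O(M\log M)$ by one search in each graph. Below,
$\alpha\ge0$ is a nonincreasing function.

\subsection{Distance-based utility}

Here $u_{ij}=\alpha(d_{ij})$, with nonnegative edge lengths. For a
forward cover we run Dijkstra's algorithm from all of $S$ at once and
test $\alpha$ on each resulting distance. For a reverse cover we do
the same from $J$ on the transposed graph. A search from all items
gives $u_{\max}$.

\subsection{Reach and survival threshold utility}

Here $u_{ij}\ge a$ when $i$ reaches $j$ through edges of lifetime at
least $a$. The empty path is assigned the largest lifetime, and
reachability is the case of unit lifetimes. Both oracles are
breadth-first searches on the surviving edges. A bottleneck-path
search from all items gives $u_{\max}$.

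\subsection{Reverse-rank and forward-rank utility}

Let $\pi_v(d)$ be the number of nodes within distance $d$ from $v$. In
time $\tO(M)$, all-distances sketches \cite{Cohen97} give, with high
probability, estimates $\hat\pi_v(d)=(1\pm O(\eps))\pi_v(d)$ for all
$v$ and $d$. We make them monotone in $d$ and round them to powers of
$1+\eps$. Following \cite{BC,Cohen16}, reverse-rank utility is
$u_{ij}=\alpha(\hat\pi_j(d_{ji}))$.

The condition $u_{ij}\ge a$ then reads $d_{ji}<r_j$, for a radius
$r_j$ that is read from the sketch of $j$. We replace an infinite
radius by a number that exceeds all finite distances. For a forward
cover we compute the distance from each $j$ to $S$ and compare it with
$r_j$. For a reverse cover we run Dijkstra's algorithm with initial
label $-r_j$ at each $j\in J$, and return the items whose final label
is negative.

Forward-rank utility, $u_{ij}=\alpha(\hat\pi_i(d_{ij}))$, only
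exchanges the two searches. In both cases there are $\tO(1)$ possible
utility values, and we find $u_{\max}$ by testing each. If
$\alpha((1+\eps)x)\ge(1-O(\eps))\alpha(x)$, as for $\alpha(x)=1/x$,
then by (F2) and (F4) our guarantees also hold for exact ranks.

\section{Maximization for one budget}\label{one:sec}

By \eqref{round:eq}, the main task is to maximize $V$ over $Q_k$. We
must do so with $\tO(1)$ approximate products, although $V$ is not
smooth and its slopes have a polynomially large range.

In Algorithm~\ref{solve:alg}, each element accumulates \emph{prices},
which are slopes of its tangents, and the budget goes to the items
that collect high prices. The number of rounds is bounded separately
for each element, using only the fact that it has $L$ prices. The
phases follow Garg and K\"onemann \cite{GK}. Limiting the relative
growth in a round comes from parallel algorithms for positive linear
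programs and flows \cite{LN,Young,AKR}.

\subsection{Response to prices}

Let $W=ML/\eps$ and $q=\lceil2\eps^{-1}\ln W\rceil$, and fix a real
$k\in[1,n]$. For a positive $g\in\mathbb{R}^n$, let $\lambda(g)$ be
the largest solution of $\sum_i\min\{1,g_i/\lambda\}^{q+1}=k$. It can
be found by sorting. Define
\begin{gather*}
x_i(g)=\min\{1,g_i/\lambda(g)\}^q,\\
\Psi(g)=\max_{z\in Q_k}\sum_ig_iz_i^{q/(q+1)} .
\end{gather*}

\begin{lemma}\label{response:lemma}
(a) $\Psi(g)\ge g\cdot z$ for all $z\in Q_k$, and
$\Psi(g')-\Psi(g)\le(g'-g)\cdot x(g')$.

(b) $|x(g)|\le(1+3\eps)k$.

(c) If $g\le g'\le\beta g$, then
$\lambda(g)\le\lambda(g')\le\beta\lambda(g)$, and $x(g')$ is within a
factor $\beta^q$ of $x(g)$ in each coordinate. Also,
$\min_ig_i\le\lambda(g)\le n\max_ig_i$.
\end{lemma}
\begin{pf}
(a) The first claim holds because $z_i^{q/(q+1)}\ge z_i$. The point
$z_i=\min\{1,g_i/\lambda(g)\}^{q+1}$ satisfies the optimality
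conditions of the concave program, so $\Psi(g)=g\cdot x(g)$. The
optimal point for $g'$ is feasible for $g$, so
$\Psi(g)\ge g\cdot x(g')$.

(b) For the optimal $z$, if $z_i\ge W^{-2}$ then
$x_i\le W^{2/(q+1)}z_i\le e^\eps z_i$. Otherwise
$x_i\le\sqrt{z_i}\le\eps/n$.

(c) The number $\lambda(g)$ is the largest for which the defining sum
is at least $k$. So it is monotone and homogeneous in $g$. The sum
equals $n$ at $\min_ig_i$ and is below $1$ beyond $n\max_ig_i$.
\end{pf}

\subsection{Solving the relaxation}

Set $\eta=\eps/q$ and $\delta=W^{-3}$. Choose $T=O(q\eps^{-1}\ln W)$
so that $q\ln(TW^6)\le\eps T$. The accumulated prices form a vector
$C$ indexed by the rows of $B$. We write $G=\delta\one+B^\top C$.

\begin{algorithm}[t]
\caption{Maximize $V$ over $Q_k$}\label{solve:alg}
\small\DontPrintSemicolon
$C\gets\delta\one$\;
\For{phase $r=1,\ldots,T$}{
 $\bar x^r\gets0$; $c_j\gets1$ for all elements $j$\;
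 \While(\tcp*[f]{one round}){some $c_j>0$}{
  estimate $g$ with $e^{-\eta}G\le g\le G$\;
  $\tilde x\gets e^{-\eps}x(g)$\;
  $\bar x^r\gets\max\{\bar x^r,\tilde x\}$, coordinatewise\;
  estimate $\hat y$ with $e^{-\eps}B\tilde x\le\hat y\le B\tilde x$\;
  \ForEach{$j$ with $c_j>0$}{
   $(b_j,p_j)\gets$ tangent of $\Phi$ at $\hat y_j$\;
   $s_j\gets\max\{s\le c_j\mid sp_j\le\eta C_j\}$\;
   $C_j\gets C_j+s_jp_j$; $c_j\gets c_j-s_j$\;
  }
 }
}
\Return{$\frac{1}{(1+5\eps)T}\sum_r\bar x^r$}
\end{algorithm}

\begin{lemma}\label{solve:lemma}
With high probability, Algorithm~\ref{solve:alg} returns $x\in Q_k$
with $V(x)\ge(1-O(\eps))V_k^*$. It uses $\tO(1)$ oracle calls and
$\tO(\Gamma M)$ further computation.
\end{lemma}
\begin{pf}
\emph{Computation.} The entries of $C$ stay in $[\delta,\delta+TM]$.
If $c_j>0$ after a round, then one of the $L$ entries of $C_j$ grew by
a factor $1+\eta$ in that round. A phase thus has at most
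$1+L\log_{1+\eta}(1+TM/\delta)=\tO(1)$ rounds. The entries of $G$ stay
in $[\delta,TW^2]$, so $\lambda(G)$ grows by a factor of at most
$TW^6$ overall. It also follows that every vector we multiply has
$\log R=\tO(1)$ in Lemma~\ref{product:lemma}. Each estimate uses fresh
randomness, and we assume below that all are correct.

Consider a round that changes $G$ to $G'$. Then
$G\le G'\le(1+\eta)G$, and Lemma~\ref{response:lemma}(c) gives
\begin{equation}\label{close:eq}
\tilde x\le x(G),\qquad Bx(G')\le e^{4\eps}\hat y .
\end{equation}

\emph{Feasibility.} Let $\lambda=\lambda(G)$ and
$\lambda'=\lambda(G')$. Since $x(G')\ge(\lambda/\lambda')^qx(G)$, the
decrease of $x(G)$ in the round is at most
$q\ln(\lambda'/\lambda)\,x(G)$. The maximum of a coordinate over a
phase is at most its final value plus its total decrease. By
\eqref{close:eq} and Lemma~\ref{response:lemma}(b),
\[
\sum_r|\bar x^r|\le(1+3\eps)k\,\bigl(T+q\ln(TW^6)\bigr)\le(1+5\eps)kT .
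\]
Each $\bar x^r$ is in $[0,1]^n$, so the output is in $Q_k$.

\emph{Value.} By Lemma~\ref{response:lemma}(a) and \eqref{close:eq},
\[
\Psi(G')-\Psi(G)\le e^{4\eps}\sum_js_j\,p_j\cdot\hat y_j .
\]
Let $x^*$ attain $V_k^*$, and let $\sum'$ range over all rounds and
their active elements. Initially $\Psi(G)\le\eps$. At the end,
$\Psi(G)\ge G\cdot x^*\ge\sum's_j\,p_j\cdot(Bx^*)_j$. In phase $r$ the
steps $s_j$ of each element sum to $1$, and $\hat y\le B\bar x^r$.
Therefore
\begin{align*}
\sum_rV(\bar x^r)&\ge{\sum}'s_j\,(b_j+p_j\cdot\hat y_j)\\
&\ge e^{-4\eps}{\sum}'s_j\,(b_j+p_j\cdot(Bx^*)_j)-\eps\\
&\ge e^{-4\eps}\,TV_k^*-\eps .
\end{align*}
The claim follows because $V$ is concave and nonnegative and
$V_k^*\ge1-2\eps$.
\end{pf}

\begin{thm}\label{one:thm}
Let $F$ be a top-$\ell$ aggregation that satisfies (F1)--(F4), with
any utility of Section~\ref{graph:sec}. Given $k$ and $\eps$, we can
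compute in time $\tO(\Gamma M)$ a set of $k$ items whose influence is,
with high probability, at least $(\rho(F)-\eps)\OPT_k$. Here
$\Gamma=1$ for ordered weighted sums and
$\Gamma=(\ell/\eps)^{O(\min\{\ell,1/\eps\})}$ in general.
\end{thm}
\begin{pf}
Take $x$ from Lemma~\ref{solve:lemma} and raise it until $|x|=k$.
Apply randomized pipage rounding \cite{AS,CCPV}: while two coordinates
are fractional, shift mass between them, with zero mean, until one of
them is integral. This takes $O(n)$ time. By submodularity, $\MInf$ is
convex along these shifts. So by \eqref{round:eq}, the resulting set
has expected influence at least $(\rho(F)-O(\eps))\OPT_k$.

Its influence never exceeds $\OPT_k$. So with probability
$\Omega(\eps)$ it falls below its mean by at most $\eps\OPT_k$. Repeat
the rounding $O(\eps^{-1}\log M)$ times, select the best set using
Corollary~\ref{eval:cor}, and rescale $\eps$.
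\end{pf}

\section{Seed sequences}\label{seq:sec}

In this section $F$ is the sum of the top $\ell$ values, and $V$ is
defined by \eqref{owa:eq} with $\varphi(y)=\min\{\ell,y\}$. Let
\[
h_\ell(b)=\tfrac1\ell\,\E\min\{\ell,\Poi(\ell b)\},\qquad
h_\ell'(b)=\Pr[\Poi(\ell b)<\ell].
\]
The function $h_\ell$ is concave and increases from $0$ to $1$, so
$\rho(F)=h_\ell(1)=\rho_\ell$. The first three are
\begin{gather*}
h_1(b)=1-e^{-b},\qquad h_2(b)=1-(1+b)e^{-2b},\\
h_3(b)=1-(1+2b+\tfrac32b^2)e^{-3b}.
\end{gather*}
We fix $\ell\le3$ and write $h=h_\ell$, $\rho=\rho_\ell$, and
$\theta=-\ln h'(1)$.

Good solutions for different budgets can be unrelated. We combine them
by lowering a uniform price per item and buying, at a steady rate, the
solution that is most profitable at the current price. Combining
solutions from geometrically spaced scales is a familiar idea in
incremental algorithms \cite{LNRW}, and it usually costs a constant
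factor. We show that at rate $1/\theta$ it costs nothing beyond the
ratio $\rho$.

\subsection{A fractional sequence}

Call $n$, and each power of $1+\eps$ in $[1,n]$, a \emph{grid budget}.
For each grid budget $k$, compute $y^k\in Q_k$ by
Lemma~\ref{solve:lemma} and raise it until $|y^k|=k$. For a price
$\mu>0$, let $y(\mu)$ maximize $V(y)-\mu|y|$ among $0$ and the points
$y^k$, and let $\Pi(\mu)$ be the maximum. Then for all $z\in[0,1]^n$,
\begin{equation}\label{profit:eq}
(1-O(\eps))V(z)\le\Pi(\mu)+\mu|z| .
\end{equation}
For $|z|\ge1$ this follows by comparing with the grid budget just
below $|z|$. For $|z|<1$ it follows from
$V(z)\le\sum_iz_i\Inf(\{i\})\le|z|V_1^*$.

For $\lambda>0$, let $y_b=y(\lambda e^{\theta b})$ and define
\[
x^\lambda=\int_0^\infty y_b\,db
=\frac1\theta\int_\lambda^\infty y(\mu)\frac{d\mu}{\mu},\qquad
X^\lambda=\min\{\one,x^\lambda\}.
\]
As $\lambda$ decreases, $X^\lambda$ grows continuously from $0$.

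An item can be selected only once, so capping $x^\lambda$ at $\one$
loses value. It also saves budget, and the analysis balances the two.
For $\ell=2,3$ it uses a point $b_0$ and the slope $s=h'(b_0)$, listed
below with values rounded to four places. For $\ell=1$ we have
$\theta=1$ and set $s=0$.
\[
\begin{array}{c|cccccc}
\ell&\rho&\theta&b_0&s&h(b_0)&h(2)\\ \hline
2&.7293&.9014&2&.0916&.9451&.9451\\
3&.7760&.8599&11/6&.0884&.9603&.9727
\end{array}
\]

\begin{lemma}\label{scalar:lemma}
For $\ell\le3$ and all $b\ge0$,
\[
H(b):=(\rho-e^{-\theta b})_++\tfrac32(s-e^{-\theta b})_++be^{-\theta b}
\le h(b).
\]
\end{lemma}
\begin{pf}
Suppose $e^{-\theta b}\ge\rho$. Then $b\le1$, because
$e^{-\theta}=h'(1)\le h(1)$. The function $h'$ is the tail of a gamma
distribution, so it is log-concave. It agrees with $e^{-\theta b}$ at
$0$ and $1$. Hence $h(b)\ge bh'(b)\ge be^{-\theta b}=H(b)$.

Suppose $s\le e^{-\theta b}\le\rho$. It suffices to show that
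$f(b)=h(b)-\rho-(b-1)e^{-\theta b}$ is nonnegative for all $b\ge0$. We
have $f(1)=0$ and
\[
e^{\theta b}f'(b)=e^{\theta b}h'(b)-1+\theta(b-1),
\]
which vanishes at $b=1$. So it is enough that this expression is
nondecreasing, that is, $(e^{\theta b}h'(b))'\ge-\theta$. For $\ell=1$
this derivative is $0$. Otherwise put $u=(\ell-\theta)b$. For $\ell=2$
the derivative is $(\theta-2u)e^{-u}\ge-2/e$. For $\ell=3$, with
$c=3-\theta=\ln8.5$, it is
\[
\Bigl(\theta+\bigl(\tfrac9c-3\bigr)u-\tfrac{9}{2c}u^2\Bigr)e^{-u}
\ge(0.85+1.2u-2.11u^2)e^{-u}.
\]
The right side is smallest at the larger root $u\approx2.502$ of
$2.11u^2-5.42u+0.35$, where it exceeds $-0.77$.

Finally, suppose $e^{-\theta b}<s$. Then $b>2$ and
\[
H(b)=\rho+\tfrac32s+(b-\tfrac52)e^{-\theta b}
\le\rho+\tfrac32s+\frac{e^{-1-5\theta/2}}{\theta}.
\]
This is below $0.91$ for $\ell=2$ and below $0.96$ for $\ell=3$. In
both cases it is below $h(2)$.
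\end{pf}

\begin{lemma}\label{cap:lemma}
Let $\ell\le3$, $x=x^\lambda$, $X=X^\lambda$, and
$z_i=\min\{1,\frac23(x_i-1)_+\}$. Then
\[
\int_0^\infty h'(b)V(y_b)\,db\le\MInf(X)+\tfrac32s\,V(z).
\]
\end{lemma}
\begin{pf}
All three terms are sums over the rows $(j,t)$ of $B$ with weights
$a_t-a_{t+1}$. So we fix a row and consider only its items. Let
$c(b)=\sum_i(y_b)_i$. We must show that
$I=\int h'\min\{\ell,c\}$ is at most
\[
\E\min\Bigl\{\ell,\sum_i\mathrm{Bernoulli}(X_i)\Bigr\}
+\tfrac32s\min\Bigl\{\ell,\sum_iz_i\Bigr\}.
\]
Denote the expectation by $J$. We use a rearrangement bound: if
$w\ge0$ is nonincreasing, $0\le g\le r$, and $\int g\le r\beta$, then
$\int wg\le r\int_0^\beta w$. In particular,
\begin{equation}\label{bath:eq}
I\le\ell\,h\bigl(\textstyle\sum_ix_i/\ell\bigr).
\end{equation}

Call $i$ \emph{capped} if $x_i>1$. Let $m$ be the number of capped
items and $R$ the sum of $x_i$ over the others. If $m\ge\ell$ then
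$J=\ell\ge I$. Otherwise put $\beta=R/(\ell-m)$. By
Lemma~\ref{basic:lemma}(a),
\begin{equation}\label{J:eq}
J\ge m+(\ell-m)h_{\ell-m}(\beta)\ge\ell\,h\bigl((R+m)/\ell\bigr).
\end{equation}
Together with \eqref{bath:eq}, this settles $m=0$. In the remaining
cases $0<m<\ell$ and $\sum_iz_i<\ell$, so we must show that
\[
I\le J+s\sum_{i\text{ capped}}\min\{\tfrac32,x_i-1\}.
\]

\emph{Case 1: $R+m\ge\ell b_0$.} Beyond $b_0$ the slope of $h$ is at
most $s$. So \eqref{bath:eq} and \eqref{J:eq} give
\[
I-J\le\min\Bigl\{s\sum_{i\text{ capped}}(x_i-1),\ \ell(1-h(b_0))\Bigr\}.
\]
This suffices, since $\ell(1-h(b_0))<0.12<\frac32s$.

\emph{Case 2: $R+m<\ell b_0$.} Now
$\beta<b_1:=(\ell b_0-m)/(\ell-m)$. Let $r(b)$ be the part of $c(b)$
that comes from uncapped items, and split
$h'=(h'-s)_++\min\{h',s\}$. Against the first part, use
$\min\{\ell,c\}\le m+\min\{\ell-m,r\}$ and the rearrangement bound.
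Against the second, use $\min\{\ell,c\}\le c$. Note that
$\int(h'-s)_+=h(b_0)-sb_0$ and $\int h'=1$. With
$\hat h(\beta)=\int_0^\beta\max\{h',s\}$ we obtain
\[
I\le(\ell-m)\hat h(\beta)
+\sum_{i\text{ capped}}\min\{1,\ h(b_0)-sb_0+sx_i\}.
\]
Both $1-\frac32s$ and $h(b_0)-s(b_0-1)$ are below $0.89$. So each
summand is at most $0.89+s\min\{\frac32,x_i-1\}$. By \eqref{J:eq}, it
remains to check that
\begin{equation}\label{check:eq}
(\ell-m)\bigl(\hat h-h_{\ell-m}\bigr)\le0.11\,m\quad\text{on }[0,b_1].
\end{equation}

On $[0,b_0]$ we have $\hat h=h_\ell$. The derivatives of $h_2-h_1$ and
$h_3-h_2$ have the signs of $1+2b-e^b$ and
$1+3b+\frac92b^2-(1+2b)e^b$. By their power series, each changes sign
once, at $b\approx1.256$ and $b\approx1.144$ respectively. This gives
$h_2-h_1<0.102$ and $h_3-h_2<0.048$, which imply \eqref{check:eq} on
$[0,b_0]$ for $(\ell,m)=(2,1),(3,1),(3,2)$. On $[b_0,b_1]$ the left
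side of \eqref{check:eq} is convex, so only $b_1$ needs checking. In
the three cases $b_1=3,\frac94,\frac72$, and the left side is below
$0.087$, $0.067$, and $0.138$.
\end{pf}

\begin{lemma}\label{path:lemma}
For $\ell\le3$, all $\lambda>0$, and $\tau=|X^\lambda|$, we have
$\MInf(X^\lambda)\ge(\rho-O(\eps))V_\tau^*$.
\end{lemma}
\begin{pf}
The step function $V(y_b)$ decreases to $0$. Let $\omega$ be the
measure on $b>0$ that records its drops. At a drop of size $\Delta$
two solutions are equally profitable, so $|y_b|$ drops by
$\Delta/(\lambda e^{\theta b})$. Summing over drops, we get for
$0<u\le1$
\[
\lambda|x^\lambda|=\int be^{-\theta b}d\omega,\qquad
u\,\Pi(\lambda/u)=\int(u-e^{-\theta b})_+d\omega .
\]
Let $z^*$ attain $V_\tau^*$ and let $z$ be as in
Lemma~\ref{cap:lemma}. Then $|z^*|+\frac32|z|\le|x^\lambda|$. Apply
\eqref{profit:eq} to $z^*$ at price $\lambda/\rho$ and multiply by
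$\rho$. If $s>0$, also apply it to $z$ at price $\lambda/s$ and
multiply by $\frac32s$. Adding, and using Lemmas~\ref{scalar:lemma}
and~\ref{cap:lemma},
\begin{multline*}
(1-O(\eps))\bigl(\rho V_\tau^*+\tfrac32sV(z)\bigr)
\le\int H\,d\omega\le\int h\,d\omega\\
=\int_0^\infty h'(b)V(y_b)\,db\le\MInf(X^\lambda)+\tfrac32sV(z).
\end{multline*}
Since $z\le X^\lambda$, we have $V(z)\le V_\tau^*$, and the claim
follows.
\end{pf}

For small $\mu$ we have $V(y(\mu))=V(\one)$. So for small enough
$\lambda$, the coordinates of $X^\lambda$ that equal $1$ already have
the influence of all items. From there we continue the path linearly
to $\one$. Let $X(\tau)$ be the point of total mass $\tau$ on the
path. Lemma~\ref{path:lemma} then holds for all $\tau\in[0,n]$.

\subsection{Rounding the sequence}

\begin{thm}\label{seq:thm}
Let $F$ be the sum of the top $\ell\le3$ values, with any utility of
Section~\ref{graph:sec}. In time $\tO(M)$ we can compute a permutation
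of the items such that, with high probability, for all
$k\ge k_0=O(\eps^{-4})$ its first $k$ items have influence at least
$(\rho_\ell-\eps)\OPT_k$.
\end{thm}
\begin{pf}
Draw independent uniform $U_i\in[0,1]$, and order the items by the
first $\tau$ with $X_i(\tau)\ge U_i$. This takes time $\tO(n)$, since
$x^\lambda$ is piecewise linear in $\ln\lambda$ with $\tO(1)$ pieces.
The set $S(\tau)=\{i\mid X_i(\tau)\ge U_i\}$ is a prefix of this
order, and it is an independent rounding of $X(\tau)$.

To obtain concentration we mix in a few greedy items. Run
$k_1=\Theta(\eps^{-3}\log M)$ greedy steps, or $n$ if that is smaller.
Each step selects an item with at least half the maximum marginal
influence, at the cost of two applications of
Lemma~\ref{product:lemma}. The first identifies the rows that are
covered fewer than $\ell$ times. The second multiplies the weights of
these rows by $B^\top$. Place the greedy items, while they last, at
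positions divisible by $1/\eps$. Fill the other positions from the
random order, and then delete later occurrences of repeated items.

Fix a grid budget $k\ge k_0/2$. The first $\lceil k\rceil$ positions
contain the set $S_0$ of the first
$g=\min\{\lfloor\eps k\rfloor,k_1\}$ greedy items. They also contain
$S=S((1-2\eps)k)$ unless $|S|>(1-\eps)k$. By Chebyshev's inequality,
that has probability at most $1/(\eps^2k)$.

Given $S_0$, every marginal influence is at most
$2\Inf(S_0)/g\le2V_k^*/g$. Let $Y=\Inf(S_0\cup S)-\Inf(S_0)$, and let
$Y_i$ be its value when $i$ is removed from $S$. Submodularity gives
$\sum_i(Y-Y_i)\le Y$. Subadditivity and Jensen's inequality give
$\E Y\le\E\,\Inf(S)\le V_k^*$. By the Efron--Stein inequality,
\[
\mathrm{Var}\,Y\le\E\sum_i(Y-Y_i)^2\le2(V_k^*)^2/g .
\]
So by Lemma~\ref{path:lemma}, $\Inf(S_0\cup S)\ge(\rho-O(\eps))V_k^*$
except with probability $2/(\eps^2g)$.

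Over all grid budgets $k\ge k_0/2$, the failure probabilities sum to
$O(\eps^{-4}/k_0+\eps^{-3}\log M/k_1)$. This is at most $1/2$ for
suitable constants. Draw $O(\log M)$ orders and use
Corollary~\ref{eval:cor} to select the one with the best worst-case
ratio of prefix influence to $V(y^k)$. Budgets between grid points
lose a further factor $1+\eps$. Finally, rescale $\eps$.
\end{pf}

\section{Hardness}\label{hard:sec}

Our hard instances are explicit matrices. Such a matrix is the
survival threshold utility of a two-layer graph with edges from items
to elements, and a $0/1$ matrix is its reachability utility. If all
nodes must be both items and elements, each seed gains at most a
constant from itself. Replicating the elements makes this negligible.

We use the following form of Label Cover
\cite[Proposition~3.2]{BFF}. For all $D\ge2$ and $\delta_0>0$ there is
a constant $R$ for which this problem is NP-hard. The input is a
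regular $D$-uniform hypergraph with maps $\pi_{e,v}$ from labels to
$[R]$, one for each edge $e$ and vertex $v\in e$. In a \emph{yes}
instance, some labeling of the vertices makes all $D$ images equal on
every edge. In a \emph{no} instance, every labeling makes the $D$
images pairwise distinct on all but a $\delta_0$ fraction of the
edges.

The reduction adapts the partition systems of \cite{Feige,BFF}. Let
$A$ be a random multiset with finite support and rational
probabilities that is not always empty. Let $\nu$ be its vector of
mean multiplicities. Let $p_F(\tau)$ be the expected value of $F$ on
independent Poisson multiplicities with means $\tau\nu$. Then
$p_F(0)=0$ and $p_F(1)=\E F(A^\perp)$. By (F2), (F3), and independence
of Poisson increments, $p_F$ is nondecreasing and concave.

\begin{lemma}\label{gap:lemma}
Fix $A$, constants $K,\delta>0$, and finitely many functions $F$ that
satisfy (F1)--(F3). Given a utility matrix and an integer $k$, it is
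NP-hard to distinguish the following cases. Here influence is averaged
over the elements, and each case holds for all the given $F$.

\emph{Yes:} some set of $k$ items has influence $\E F(A)$.

\emph{No:} for every $\tau\le K$, every set of $\tau k$ items has
influence at most $p_F(\tau)+\delta$.

We may assume that $k$ exceeds any given constant.
\end{lemma}
\begin{pf}
Let $Y\in\mathbb{R}_+^D$ be obtained by placing the entries of $A$ in
random distinct positions, with zeros elsewhere. Each coordinate
equals $a>0$ with probability $\nu(a)/D$. An element is a tuple
$(e,Y^1,\ldots,Y^R)$, where $e$ is a uniform edge and the $Y^\sigma$
are independent copies of $Y$. We list all outcomes, with
multiplicities proportional to their probabilities. An item is a pair
$(v,\kappa)$ of a vertex and a label. Its utility is
$Y_d^{\pi_{e,v}(\kappa)}$ if $v$ is the $d$th vertex of $e$, and $0$
if $v\notin e$. Let $k$ be the number of vertices. Label Cover is
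polynomial for constant $k$, so we may assume that $k$ is large.

In a yes instance, the items of the labeling give each element the
entries of a single $Y^\sigma$. Their influence is $\E F(A)$.

Consider a no instance and a set $S$ of $\tau k$ items, of which $s_v$
belong to vertex $v$. Write $p=p_F$. For $\xi>0$, take $D$ large
enough that $1-e^{-(1+\xi)|\nu|/D}\ge|\nu|/D$. Then a coordinate of
$Y$ can be coupled with a Poisson multiset with means $(1+\xi)\nu/D$
so that, when nonzero, it is an entry of that multiset.

Take some vertices of an edge $e$, with $\beta D$ items of $S$ in
total, such that items of different vertices have different images.
Each image $\sigma$ contributes some number $m_\sigma$ of copies of
one coordinate of $Y^\sigma$, independently of the other images. Apply
the coupling. Then use Lemma~\ref{basic:lemma}(a) to replace each
multiplicity $m_\sigma\cdot\Poi(x)$ by $\Poi(m_\sigma x)$. This shows
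that the expected value of $F$ on these items is at most
\begin{equation}\label{poisson:eq}
p((1+\xi)\beta)\le(1+\xi)p(\beta).
\end{equation}

Call $v$ \emph{short} if $s_v\le\Lambda$ and \emph{long} otherwise.
Let $\tau_0k$ and $\tau_1k$ be the numbers of items of $S$ at short
and long vertices. Call an edge \emph{bad} if two of its short
vertices have items with equal images. Labeling each short vertex by a
random one of its items shows that at most a $\delta_0\Lambda^2$
fraction of the edges are bad. On a bad edge, the short vertices
contribute at most $D\Lambda a_{\max}$, where $a_{\max}$ is the
largest value in the support of $A$.

On every other edge, apply \eqref{poisson:eq} to the short vertices
together. On all edges, apply it to each long vertex separately, and
use that $p(\beta)/\beta$ is nonincreasing. By subadditivity,
regularity, and Jensen's inequality, the influence of $S$ is at most
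\[
(1+\xi)\Bigl(p(\tau_0)+\tau_1\frac{p(\Lambda/D)}{\Lambda/D}\Bigr)
+\delta_0D\Lambda^3a_{\max}.
\]
As $\Lambda\to\infty$, the fraction tends to the limiting slope
$p'(\infty)$. Concavity gives $p(\tau_0)+\tau_1p'(\infty)\le p(\tau)$.
Choosing $\xi$, $D$, $\Lambda$, and $\delta_0$ in this order makes the
bound at most $p(\tau)+\delta$ for all $\tau\le K$ and all the given
$F$.
\end{pf}

\subsection{One budget}

\begin{thm}\label{hard:thm}
For every $F$ that satisfies (F1)--(F3) and every $\eps>0$, it is
NP-hard to find $k$ items with influence at least
$(\rho(F)+\eps)\OPT_k$.
\end{thm}
\begin{pf}
Choose $A$ whose ratio in \eqref{rho:eq} is below $\rho(F)+\eps/2$.
The ratio is continuous in the probabilities, so we can take them to
be rational. Apply Lemma~\ref{gap:lemma} with $K=1$ and
$\delta=\eps\,\E F(A)/2$.
\end{pf}

\subsection{Sequences}

\begin{thm}\label{seqhard:thm}
For every $\ell\ge4$ there is $\delta_\ell>0$ such that the following
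holds for the sum of the top $\ell$ values and every constant $k_0$.
Even with reachability utility, it is NP-hard to find a permutation
whose first $k$ items have influence at least
$(\rho_\ell-\delta_\ell)\OPT_k$ for all $k\ge k_0$.
\end{thm}
\begin{pf}
Write $h=h_\ell$ and $\rho=\rho_\ell$. We first show that
\begin{equation}\label{cond:eq}
h(2)-h(1)<h'(1)^2 .
\end{equation}
For $\ell=4$ the left side is below $0.181$ and the right side is
above $0.187$. For $\ell\ge5$ the left side is at most
$1-\rho\le(2\pi\ell)^{-1/2}<0.179$. The right side does not decrease
with $\ell$, because
\[
h_{\ell+1}'(1)-h_\ell'(1)=\frac{e^{-\ell}\ell^\ell}{\ell!}
-\int_\ell^{\ell+1}\frac{e^{-y}y^\ell}{\ell!}\,dy\ge0 .
\]

By \eqref{cond:eq} there is a rational $r$ with $0<r<h'(1)$ such that
\[
f(a)=h(1+a)-\rho-r\,h'(1)\,a
\]
is negative at $a=1$. Since $f$ is concave and $f(0)=0$, there are
$a_0<1$ and $c>0$ with $f\le-c$ on $[a_0,\infty)$. Decrease $c$ so
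that also $c\le(1-a_0)(h'(1)-r)$. Fix an integer $K\ge4/c$ and
$\delta=c/(4(2+rK))$.

Apply Lemma~\ref{gap:lemma} with $A$ equal to $\ell$ ones, for the
sums of the top $m$ values, $m\le\ell$. Take disjoint copies
$I_0,I_1,\ldots,I_K$ of the resulting $0/1$ instance. The new instance
has all of their items and two kinds of elements. A \emph{shared}
element is a pair of an element of $I_0$ and an element of
$I_1\cup\cdots\cup I_K$, and is covered by the items that cover either
one. A \emph{private} element is an element of
$I_1\cup\cdots\cup I_K$. Replicate each kind uniformly so that there
are $rK$ private elements per shared one. We measure influence in
units of $\ell$ times the number of shared elements.

In the yes case, the solution of $I_0$ shows that $\OPT_k\ge1$. The
solutions of $I_1,\ldots,I_K$ show that $\OPT_{Kk}\ge1+rK$.

In the no case, take a set of at most $Kk$ items, with $ak$ in $I_0$
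and $\beta Kk$ in the other copies. The two cover counts $Z,Z'$ of a
random shared element are independent, and
\[
\min\{\ell,Z+Z'\}=\min\{\ell,Z'\}+\min\{(\ell-Z')_+,Z\}.
\]
So once we condition on the copy of the second element,
Lemma~\ref{gap:lemma} lets us replace each count in turn by a Poisson
variable, at a cost of $\delta$. By Jensen's inequality over the
copies, the influence of the set is at most
\[
h(a+\beta)+rK\,h(\beta)+c/4 .
\]

Now consider any permutation, and let $ak$ of its first $k$ items be
in $I_0$. If $a<a_0$, then $\beta=(1-a)/K$, and the influence of this
prefix is at most
\begin{multline*}
h(a)+\tfrac1K+r(1-a)+\tfrac c4\\
\le\rho-(1-a)(h'(1)-r)+\tfrac c2\le\rho-\tfrac c2 .
\end{multline*}
Otherwise, the first $Kk$ items include $a'k$ from $I_0$, where
$a'\ge a_0$. Then $\beta=1-a'/K$, and their influence is at most
\begin{multline*}
h(1+a')+rK\bigl(\rho-h'(1)a'/K\bigr)+\tfrac c4\\
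=\rho(1+rK)+f(a')+\tfrac c4\le\rho(1+rK)-\tfrac c2 .
\end{multline*}
With $\delta_\ell=c/(4(1+rK))$, the influence of these two prefixes
distinguishes the yes case from the no case.
\end{pf}

\end{document}
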